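\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\LH}{\mathbb{L}(\mathcal{H})}
\newcommand{\dvc}{d_{VC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}

\title[The least VC dimension of a Learning Space]{The least VC dimension of a Learning Space of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Learning Space covers a hypotheses space by finitely many models, and the largest VC dimension among them bounds the estimation errors within the selected model. This paper asks how small that dimension can be made, and answers the question for neural networks. For threshold networks with $d\geq2$ inputs and $k$ units in the first layer, the least dimension has order $dk\log(1+\min\{d,k\})$, whatever the later layers are. For ReLU networks with $W$ parameters and width $k$, the answer changes with depth. With one or two hidden layers, the VC dimension $W\log k$ can be lowered to $W\log d$, and no further. An optimal Learning Space is obtained by fixing the oriented matroids of the hidden units. With three or more hidden layers, and depth at most $k$, every finite cover has a model whose VC dimension is a constant fraction of that of the whole network. The upper bounds rest on a new count of the ways in which hyperplanes with a prescribed oriented matroid can cut a finite set. The lower bounds come from Ramsey theory.
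\end{abstract}

\maketitle

\section{Introduction}

In the classical model of binary classification, an algorithm receives a sample and searches a hypotheses space $\cH$ for a classifier with small error. The sample size it needs is governed by the VC dimension $\dvc(\cH)$. Marcondes, Simonis and Barrera \cite{MSB} add to this model a \emph{Learning Space} $\LH$, a finite poset of subsets of $\cH$, called models, whose union is $\cH$. One first selects a model $\hat\cM\in\LH$ from data, and then learns a hypothesis in it. The framework is developed further in \cite{MP}.

The error bounds of \cite{MSB} are stated in terms of $\dvc(\LH)$, the largest VC dimension of a model. When the second step uses an independent sample, this number replaces $\dvc(\cH)$ in the bounds for the errors within $\hat\cM$ \cite[Theorem 2]{MSB}. Those authors point out the gain when $\dvc(\LH)\ll\dvc(\cH)$, note a trade-off with the number of maximal models, and propose building Learning Spaces for neural networks. This leads to a question that we have not found in the literature:
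\begin{quote}
\emph{How small can $\dvc(\LH)$ be, when $\cH$ is the hypotheses space of a neural network and $\LH$ ranges over all its Learning Spaces?}
\end{quote}
We denote the minimum by $\kappa(\cH)$.

The VC dimension of a network exceeds its number of parameters by a factor that is at least logarithmic in typical cases. For threshold networks this goes back to \cite{BH,Maass}. Unions of $k$ halfspaces in $\R^d$, $d\geq4$, have VC dimension of order $dk\log k$ \cite{CMK}. For ReLU networks with $W$ parameters and $m$ hidden layers, the bound $O(Wm\log W)$ of \cite{BHLM} is nearly tight. In the other direction, Sauer's lemma bounds $\kappa(\cH)$ from below by the growth exponent of the shatter coefficients, known as the VC density \cite{ADHMS}, which for these networks is at most $W$. So the issue is whether a finite cover can remove the excess over $W$.

We show that this depends on the depth. For fully connected ReLU networks of width $k$ with $d\geq5$ inputs and $k\geq\max\{d,20\}$, the orders of magnitude are as follows (cf.\ Corollary \ref{cor:table}).
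\begin{center}
\begin{tabular}{c|cc}
hidden layers & $\dvc(\cH)$ & $\kappa(\cH)$\\ \hline
$m=1,2$ & $W\log k$ & $W\log d$\\
$3\leq m\leq k$ & $Wm\log k$ & $Wm\log k$
\end{tabular}
\end{center}
For unions of $k$ halfspaces, and for threshold networks of any depth with $k$ units in the first layer, $\kappa(\cH)$ has order $dk\log(1+\min\{d,k\})$. In a fixed dimension, therefore, the logarithm of \cite{CMK} is entirely due to the choice of the combinatorial type of the arrangement of hyperplanes.

The proofs borrow several ideas. The upper bound infers the sign of a linear form from information about a few others, as in the inference dimension of Kane, Lovett, Moran and Zhang \cite{KLMZ,KLM}, and uses random samples of increasing size, as in Clarkson and Shor \cite{CS}. In those works the hyperplanes are known and a point is to be located. Here the hyperplanes are unknown, and only their oriented matroid is given. Chan and Zheng \cite{CZ} also save logarithms in point location by exploiting that many queries depend on few real parameters, although their goal is to bound the number of comparisons. Our lower bounds combine Gallai's theorem with the construction of \cite{CMK} and with the bit extraction technique of \cite{BMM,BHLM}. A different reduction of the complexity of a network, by restriction to neighborhoods of one parameter vector, is studied in \cite{GL}.

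Section \ref{sec:def} defines $\kappa(\cH)$ and the networks. Section \ref{sec:shallow} builds optimal Learning Spaces for networks with at most two hidden layers, and Section \ref{sec:deep} treats deeper ones. The Discussion reviews the scope of the results and some open problems. Proofs are in the Appendix.

\section{Learning Spaces of least VC dimension}
\label{sec:def}

We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$. Signs take values in $\{-1,0,1\}$.

\subsection{Learning Spaces}

Following \cite{MSB}, a Learning Space of $\cH$ is a finite family $\LH$ of subsets of $\cH$ such that
\begin{itemize}
\item[(i)] their union is $\cH$;
\item[(ii)] $\dvc(\cM_1)<\dvc(\cM_2)$ whenever $\cM_1\subsetneq\cM_2$ belong to $\LH$.
\end{itemize}
Its VC dimension is $\dvc(\LH)=\max_{\cM\in\LH}\dvc(\cM)$, and $\mathfrak m(\LH)$ denotes its number of maximal models.

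\begin{definition}
We let $\kappa(\cH)$ be the minimum of $\dvc(\LH)$ over all Learning Spaces of $\cH$.
\end{definition}

The maximal members of any finite cover satisfy (ii) vacuously. Hence $\kappa(\cH)$ is the least $D$ such that $\cH$ is a finite union of sets of VC dimension at most $D$. In particular, $\kappa$ does not increase when we remove hypotheses or restrict their domain.

\begin{example}[Linear classifiers]
The open halfspaces of $\R^d$ have VC dimension $d+1$, while $\kappa=d$. Indeed, split them by the position and sign of the first nonzero coefficient, and normalize it to $\pm1$. Each part is defined by an affine space of functions of dimension at most $d$, so its VC dimension is at most $d$. Conversely, the shatter coefficients have order $n^d$, so Sauer's lemma gives $\kappa\geq d$.
\end{example}

\subsection{Neural networks}

Put $r=d+1$, and write $\bar x=(x,1)\in\R^r$ for $x\in\R^d$. Let $\cB(d,k)$ consist of the classifiers
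\[
x\mapsto g\big(\mathbf 1\{\ip{a_1}{\bar x}>0\},\dots,\mathbf 1\{\ip{a_k}{\bar x}>0\}\big),
\]
with $a_j\in\R^r$ and $g:\{0,1\}^k\to\{0,1\}$ arbitrary. Taking $g$ to be the disjunction gives the set $\cU(d,k)$ of unions of $k$ open halfspaces. Every layered, fully connected threshold network with $k$ units in its first hidden layer has a hypotheses space between $\cU(d,k)$ and $\cB(d,k)$.

Let $\rho(t)=\max\{t,0\}$, applied coordinatewise. The hypotheses space $\cN(d;k_1,\dots,k_m)$ of a fully connected ReLU network consists of the classifiers
\[
x\mapsto\mathbf 1\{A_{m+1}\circ\rho\circ A_m\circ\cdots\circ\rho\circ A_1(x)>0\},
\]
where $A_j:\R^{k_{j-1}}\to\R^{k_j}$ is affine, $k_0=d$ and $k_{m+1}=1$. We denote by $W$ its number of weights and biases, and by $a_1,\dots,a_{k_1}\in\R^r$ the coefficient vectors of $A_1$. Summing the hidden units shows that $\cU(d,k)\subset\cN(d;k)$.

\section{Networks with at most two hidden layers}
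\label{sec:shallow}

We first define a Learning Space and state the counting theorem that controls its models. We then show that its VC dimension is optimal, and consider its size.

\subsection{The Arrangement Learning Space}

\begin{definition}
The \emph{type} of a sequence $w_1,\dots,w_k\in\R^r$ is the set
\[
\Big\{(\sgn\gamma_1,\dots,\sgn\gamma_k):\ \gamma\in\R^k,\ \sum_i\gamma_iw_i=0\Big\}.
\]
\end{definition}

This is the oriented matroid of the sequence. It records the combinatorial structure of the arrangement of oriented hyperplanes $w_i^\perp$ \cite{OM}.

Declare two parameter vectors of $\cN(d;k)$ equivalent if their sequences $(a_j)$ have the same type. For $\cH\subset\cB(d,k)$, require also the same $g$. For $\cN(d;k_1,k_2)$, let $b_{i0}$ and $b_{ij}$ be the bias and weights of unit $i$ of the second layer. At a point $x$ where the set of active units of the first layer is $\sigma\subset[k_1]$, this unit receives $\ip{w_i^\sigma}{\bar x}$, where
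\begin{equation}\label{eq:second}
w_i^\sigma=(0,\dots,0,b_{i0})+\sum_{j\in\sigma}b_{ij}a_j\in\R^r.
\end{equation}
In this case require that the types of $(a_j)_j$ agree and that the types of $(w_i^\sigma)_i$ agree for every $\sigma$.

In each case there are finitely many equivalence classes, and each defines a subset of $\cH$. The maximal subsets so obtained form the \emph{Arrangement Learning Space}.

\begin{theorem}\label{thm:count}
Let $r\geq2$, $n\geq W\geq1$ and $x_1,\dots,x_n\in\R^r$. For $s\in[n]$ and $i\in[k]$, let $w_{si}:\R^W\to\R^r$ be a polynomial map of degree at most two that depends only on the variables in a set $V_i\subset[W]$, where $\sum_i|V_i|\leq2rW$. Let $\Theta\subset\R^W$ be such that, for each $s$, the type of $(w_{si}(\theta))_{i\in[k]}$ is the same for all $\theta\in\Theta$. Then
\[
\Big|\Big\{\big(\sgn\ip{w_{si}(\theta)}{x_s}\big)_{s,i}:\theta\in\Theta\Big\}\Big|\leq\Big(\frac{rn}{W}\Big)^{CW}.
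\]
\end{theorem}

The basic case is $\theta=(a_1,\dots,a_k)$ and $w_{si}=a_i$. It says that, in a fixed dimension, $k$ hyperplanes of a prescribed type cut $O(k)$ given points in only $2^{O(k)}$ ways. Without the prescription the number can be $2^{\Theta(k\log k)}$.

The idea of the proof is that the type, together with rough information about a random fraction $q$ of the hyperplanes, determines all but about $r^4/q$ signs at each point. This information depends on only about $qrW$ parameters, so it has few possible values. As $q$ doubles, the costs of describing it form a convergent series.

\subsection{The least VC dimension}

\begin{theorem}\label{thm:one}
Let $d\geq2$ and $k\geq1$. If $\cH=\cN(d;k)$, or if $\cU(d,k)\subset\cH\subset\cB(d,k)$, then
\[
\kappa(\cH)\asymp dk\log\big(1+\min\{d,k\}\big).
\]
The Arrangement Learning Space attains this order.
\end{theorem}

For unions of halfspaces with $d\geq4$ and $k\geq2$, the best reduction of the VC dimension is thus by a factor of order $\max\{1,\log k/\log d\}$. The next result shows that the reduction survives a second ReLU layer.

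\begin{theorem}\label{thm:two}
Let $\cH=\cN(d;k_1,k_2)$, with $d,k_1,k_2\geq1$. Its Arrangement Learning Space has VC dimension at most $CW\log(d+1)$. If $k_1,k_2\geq d\geq3$, then $\kappa(\cH)\asymp W\log d$.
\end{theorem}

\subsection{Estimation errors and number of models}

Let $L(h)$ be the classification error of $h$, and let $L_{\tilde{\mathcal D}_M}(h)$ be its empirical error on an i.i.d.\ sample $\tilde{\mathcal D}_M$ of size $M$. The following bounds the errors called types I and II in \cite{MSB}.

\begin{corollary}\label{cor:err}
Let $\hat\cM$ be selected, independently of $\tilde{\mathcal D}_M$, from the Arrangement Learning Space of a ReLU network with at most two hidden layers. For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{h\in\hat\cM}\big|L_{\tilde{\mathcal D}_M}(h)-L(h)\big|\leq C\sqrt{\frac{W\log(d+1)+\log(1/\delta)}{M}}.
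\]
On this event, an empirical risk minimizer in $\hat\cM$ has error within twice this bound of $\inf_{h\in\hat\cM}L(h)$.
\end{corollary}

The bounds of \cite{MSB} for the selection step also involve $\mathfrak m(\LH)$, and this is where the reduction is paid for.

\begin{proposition}\label{prop:size}
If $\dvc(\LH)\leq\dvc(\cH)/10<\infty$, then $\log_2\mathfrak m(\LH)\geq\dvc(\cH)/2$. The Arrangement Learning Spaces of $\cU(d,k)$ and $\cN(d;k)$ satisfy
\[
\log\mathfrak m(\LH)\leq Cd^2k\log(k+1).
\]
\end{proposition}

For fixed $d\geq4$ and large $k$, both bounds have order $k\log k$. These two Learning Spaces then have the least possible order of VC dimension and, subject to that, the least possible order of $\log\mathfrak m(\LH)$.

\section{Networks with three or more hidden layers}
\label{sec:deep}

With a third hidden layer no such reduction is possible, however many models are allowed.

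\begin{theorem}\label{thm:deep}
Let $\cH=\cN(d;k,\dots,k)$ have $m\geq3$ hidden layers, with $d\geq1$ and $k\geq20$. Then every Learning Space of $\cH$ has a model of VC dimension at least $c\,m^2k^2\log k$.
\end{theorem}

This holds already for one real input, where two hidden layers give $\kappa\leq Ck^2$ by Theorem \ref{thm:two}. The assumption of Theorem \ref{thm:count} that fails in an essential way is the bound on $\sum_i|V_i|$. A unit in the third layer depends on all the weights of the second, so a small fraction of the units no longer involves a small fraction of the parameters.

\begin{corollary}\label{cor:table}
Let $\cH=\cN(d;k,\dots,k)$ have $m$ hidden layers, with $d\geq5$, $k\geq\max\{d,20\}$ and $1\leq m\leq k$. Then $\dvc(\cH)\asymp Wm\log k$, and
\[
\frac{\kappa(\cH)}{\dvc(\cH)}\asymp
\begin{cases}
\log d/\log k, & m\leq2,\\
1, & m\geq3.
\end{cases}
\]
\end{corollary}

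\section{Discussion}

\subsection{Main results and contributions}

For the architectures above, we have determined up to absolute constants how much a Learning Space can reduce the VC dimension without discarding any hypothesis. When a reduction is possible, it is achieved by prescribing the relative position of the hidden units, which involves only polynomial sign conditions on the weights. The lower bounds apply to all finite covers, with no regularity assumption on the models.

The gain concerns learning within a model, once it has been selected or supplied by prior knowledge. It does not lower the worst-case sample complexity of the two steps together, which remains subject to the usual lower bound in terms of $\dvc(\cH)$.

\subsection{Perspectives for future research}

When $d$ grows, the two bounds in Proposition \ref{prop:size} differ by a factor of order $d$. We do not know whether an invariant coarser than the oriented matroid gives the optimal VC dimension with $2^{O(dk\log k)}$ models. We have not determined the leading constants, nor treated smooth activations. Finally, our results say nothing about the cost of searching the Arrangement Learning Space, and it would be useful to extend it to a poset suited to the non-exhaustive searches considered in \cite{MSB}.

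\appendix
\section{Proof of results}

Besides Sauer's lemma and the standard VC deviation bound, we use the following results.

\begin{itemize}
\item[(A)] (Warren's bound, in the form of \cite[Corollary 2.1]{GJ}.) A family of $t\geq v$ polynomials of degree at most $\Delta\geq1$ in $v$ real variables has at most $(8e\Delta t/v)^v$ sign vectors. Hence, for any $t$, the logarithm of the number of sign vectors is at most
\[
\phi_\Delta(v,t)=v\log\big(8e\Delta(1+t/v)\big),\qquad\phi_\Delta(0,t)=0.
\]
This function is concave and nondecreasing in each of $v$ and $t$.
\item[(B)] (Gallai's theorem \cite[Chapter 2]{GRS}.) For each finite $F\subset\Z^p$ and each number of colors there is an $N$ such that every coloring of $[N]^p$ contains a monochromatic set $a+\lambda F$, with $a\in\Z^p$ and $\lambda$ a positive integer.
\item[(C)] (\cite[Theorem 1]{CMK}.) For $d\geq4$ and $k\geq1$, $\dvc(\cU(d,k))\geq c\,dk\log(k+1)$.
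\item[(D)] (\cite{BHLM}.) A ReLU network with $W$ parameters and $m\geq1$ hidden layers has VC dimension at most $CWm\log W$.
\end{itemize}

\subsection{The counting theorem}

Three facts follow directly from the definition of type. Equality of types passes to subsequences. It is preserved when $w_j$ and $w'_j$ are multiplied by nonzero scalars of the same sign. Finally, two sequences of the same type have the same linearly independent subsets, and the coefficients that express one of their vectors in such a subset have the same signs.

Set
\[
K=36r^4,\qquad\epsilon=\frac1{64r^4K}.
\]
Let $x\in\R^r$, and let $(w_j)_{j\in S}$ be $K$ vectors with $y_j=\ip{w_j}{x}\neq0$. Let $P$ be the matrix of the orthogonal projection of $\R^S$ onto
\[
E=\big\{(\ip{w_j}{z}/y_j)_{j\in S}:z\in\R^r\big\}.
\]
The \emph{sketch} of $(w_j)_{j\in S}$ at $x$ consists of the signs of the $y_j$ and the integers $\lfloor P_{jl}/\epsilon\rfloor$, for $j,l\in S$.

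\begin{lemma}\label{lem:poly}
Fix $x$ and the rank $q$ of $(w_j)_{j\in S}$. Then the sketch is determined by the signs of at most $r^C$ polynomials of degree at most $r^C$ in the entries of the $w_j$.
\end{lemma}

\begin{proof}
Let $G$ be the $K\times r$ matrix with rows $(\prod_{l\neq j}y_l)w_j$. Its column space is $E$, which has dimension $q$. For a set $J$ of $q$ columns, let $G_J$ be the corresponding submatrix. Then
\[
G_J\adj(G_J^{\top}G_J)G_J^{\top}=\det(G_J^{\top}G_J)\,P.
\]
If $G_J$ has rank $q$, this is the usual formula for the projection. Otherwise both sides vanish, because $G_J^{\top}G_J\adj(G_J^{\top}G_J)=0$ and $\ker G_J^{\top}G_J=\ker G_J$. Summing over $J$ gives $P_{jl}=N_{jl}/D$, where $N_{jl}$ and $D$ are polynomials of degree at most $2rK$, and $D>0$. Since $|P_{jl}|\leq1$, it suffices to know the signs of the $y_j$ and of $N_{jl}-t\epsilon D$ for the integers $|t|\leq1/\epsilon$.
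\end{proof}

\begin{lemma}\label{lem:infer}
Let $|T|=K+1$, and let $(w_j)_{j\in T}$ satisfy $y_j=\ip{w_j}{x}\neq0$. One can mark at most $9r^4$ elements of $T$ so that every unmarked $i$ has the following property. If $(w'_j)_{j\in T}$ has the same type as $(w_j)_{j\in T}$, and the same sketch at $x$ on $S=T\setminus\{i\}$, then $y'_i=\ip{w'_i}{x}$ has the sign of $y_i$.
\end{lemma}

\begin{proof}
\emph{The marks.} Let $u_j=w_j/y_j$, so that $\ip{u_j}{x}=1$. Among the subsets of the $u_j$ that are bases of their span, choose one, indexed by $B$, that spans a parallelotope of largest volume. Write $u_j=\sum_{b\in B}\alpha_{jb}u_b$. Cramer's rule and the pairing with $x$ give
\[
|\alpha_{jb}|\leq1,\qquad\sum_{b\in B}\alpha_{jb}=1.
\]
For each $j$ choose $p(j)\in B$ with $\alpha_{j,p(j)}\geq1/r$, and put $\tau_{jb}=\alpha_{jb}/\alpha_{j,p(j)}$. Then $|\tau_{jb}|\leq r$ and $\sum_b\tau_{jb}\geq1$.

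Split $[-r,r]$ into $8r^2$ intervals of length $1/(4r)$. For each interval and each pair $p,b\in B$, consider the indices $j$ with $p(j)=p$ and $\tau_{jb}$ in the interval. If there are any, mark one with least $\tau_{jb}$. Mark also the elements of $B$. This makes at most $8r^4+r\leq9r^4$ marks.

Let $i$ be unmarked, so that $B\subset S$, and let $(w'_j)$ be as in the statement. Put $u'_j=w'_j/\ip{w'_j}{x}$ for $j\in S$, and $u'_i=w'_i/y_i$. Then $(u'_j)_{j\in T}$ has the type of $(u_j)_{j\in T}$. So we can write $u'_j=\sum_{b\in B}\alpha'_{jb}u'_b$, with $\sgn\alpha'_{jb}=\sgn\alpha_{jb}$, and define $\tau'_{jb}=\alpha'_{jb}/\alpha'_{j,p(j)}$.

\emph{The ratios on $S$ change little.} The space $E$ consists of the $v\in\R^S$ with $v_j=\sum_b\alpha_{jb}v_b$ for all $j$. Thus
\begin{equation}\label{eq:norm}
\|v\|_\infty\leq r\max_{b\in B}|v_b|\qquad\text{for }v\in E.
\end{equation}
Fix $b\in B$, and let $a=(\alpha_{jb})_{j\in S}\in E$ and $a'=(\alpha'_{jb})_{j\in S}\in E'$, where primes refer to $(w'_j)$. Since the sketches agree,
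\[
\|Pa'-a'\|_\infty=\|(P-P')a'\|_\infty\leq K\epsilon\|a'\|_\infty.
\]
The vector $Pa'-a$ lies in $E$ and agrees with $Pa'-a'$ on $B$. By \eqref{eq:norm},
\[
\|a-a'\|_\infty\leq(r+1)K\epsilon\|a'\|_\infty\leq\frac{1+\|a-a'\|_\infty}{32r^3}.
\]
Hence $|\alpha'_{jb}-\alpha_{jb}|\leq1/(16r^3)$ for all $j\in S$ and $b\in B$. For $j\in S$ and $p=p(j)$, it follows that $\alpha'_{jp}\geq1/(2r)$ and
\begin{equation}\label{eq:tau}
|\tau'_{jb}-\tau_{jb}|\leq\frac{|\alpha'_{jb}-\alpha_{jb}|+|\tau_{jb}|\,|\alpha'_{jp}-\alpha_{jp}|}{\alpha'_{jp}}\leq\frac{2r(1+r)}{16r^3}\leq\frac1{4r}.
\end{equation}

\emph{The type controls the ratios of $i$.} Let $p=p(i)$ and $b\in B\setminus\{p\}$. There is a marked $j$, necessarily in $S$, with $p(j)=p$ and
\[
\tau_{ib}-\frac1{4r}\leq\tau_{jb}\leq\tau_{ib}.
\]
The expansion of $u_i$ in the basis indexed by $(B\setminus\{p\})\cup\{j\}$ is
\[
u_i=\frac{\alpha_{ip}}{\alpha_{jp}}\,u_j+\alpha_{ip}\sum_{l\in B\setminus\{p\}}(\tau_{il}-\tau_{jl})\,u_l.
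\]
The same identity holds with primes. Corresponding coefficients have equal signs, so $\tau'_{ib}\geq\tau'_{jb}$. By \eqref{eq:tau}, $\tau'_{ib}\geq\tau_{ib}-1/(2r)$. Since also $\tau'_{ip}=\tau_{ip}=1$,
\[
\frac{y'_i}{y_i}=\ip{u'_i}{x}=\alpha'_{ip}\sum_{b\in B}\tau'_{ib}\geq\alpha'_{ip}\Big(\sum_{b\in B}\tau_{ib}-\frac12\Big)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Keep one parameter vector for each sign matrix, so that $\Theta$ is finite and we must bound $|\Theta|$. Write $y_{si}(\theta)=\ip{w_{si}(\theta)}{x_s}$.

\emph{Removing zeros.} Whether $w_{si}(\theta)=0$ is determined by the type. Choose $z$ orthogonal to none of the finitely many nonzero vectors $w_{si}(\theta)$. Replace each $x_s$ by the two points $x_s\pm\eta z$, both with the maps $w_{si}$. For small $\eta>0$, no nonzero $w_{si}(\theta)$ is orthogonal to either point, and each old sign is the average of the two new ones. This only doubles $n$. We may therefore assume that each $y_{si}$ vanishes either everywhere or nowhere on $\Theta$.

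\emph{A random sequence of partitions.} For $\Gamma\subset\Theta$, let $U_s(\Gamma)$ be the set of $i$ such that $\sgn y_{si}$ is not constant on $\Gamma$. Let $j_0=\lceil\log_2(2r)\rceil$, and take $J\geq j_0$ with $2^J\geq k$. Start from the partition $\mathcal P_{J+1}=\{\Theta\}$. For $j=J,\dots,j_0$, obtain $\mathcal P_j$ from $\mathcal P_{j+1}$ as follows.
\begin{itemize}
\item Draw $R_j\subset[k]$, including each index independently with probability $2^{-j}$, independently of the past.
\item For each $\Gamma\in\mathcal P_{j+1}$ and each $s$ with $|R_j\cap U_s(\Gamma)|\geq K$, draw a uniform $K$-subset $S_s(\Gamma)$ of $R_j\cap U_s(\Gamma)$.
\item Split $\Gamma$ according to the sketches of $(w_{si}(\theta))_{i\in S_s(\Gamma)}$ at $x_s$, for all these $s$.
\end{itemize}
In a last step, split each $\Gamma\in\mathcal P_{j_0}$ according to the signs of $y_{si}$, for $s\in[n]$ and $i\in U_s(\Gamma)$. The resulting parts are singletons.

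\emph{Few signs remain undetermined.} Fix $\theta$ and $s$. Let $\Gamma_j\in\mathcal P_j$ be the part containing $\theta$, and let $u_j=|U_s(\Gamma_j)|$. We claim that
\begin{equation}\label{eq:und}
\E u_j\leq2K\,2^j.
\end{equation}
Condition on the steps before step $j$, and write $U=U_s(\Gamma_{j+1})$, $u=|U|$ and $X=|R_j\cap U|$. As $X$ is binomial,
\[
u\,\mathbb P(X<K)\leq uK\,\E\frac1{1+X}\leq K2^j.
\]
Given $X\geq K$, the set $S=S_s(\Gamma_{j+1})$ is a uniform $K$-subset of $U$. The signs indexed by $S$ are constant on $\Gamma_j$. By Lemma \ref{lem:infer}, applied to the vectors $w_{si}(\theta)$, an index $i\in U\setminus S$ can belong to $U_s(\Gamma_j)$ only if it is marked in $T=S\cup\{i\}$. If $i$ is uniform in $U\setminus S$ then, given $T$, it is uniform in $T$. So it is marked with probability at most $9r^4/(K+1)\leq1/4$. Therefore
\[
\E u_j\leq\tfrac14\E u_{j+1}+K2^j,
\]
and \eqref{eq:und} follows by downward induction from $u_{J+1}\leq k$.

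\emph{Counting.} The partitions form a rooted tree with leaves $\Theta$. Let $\pi(\theta)$ be the product of the numbers of children of the ancestors of $\theta$. Then $\sum_\theta1/\pi(\theta)=1$, and Jensen's inequality gives $\log|\Theta|\leq|\Theta|^{-1}\sum_\theta\log\pi(\theta)$. It is thus enough to bound $\E\log\pi(\theta)$ for each fixed $\theta$.

Ranks are determined by the type. So, by Lemma \ref{lem:poly}, the split of $\Gamma_{j+1}$ is determined by the signs of at most $r^Cn$ polynomials of degree at most $r^C$. They involve only the variables in $\bigcup_{i\in R_j}V_i$, whose expected number is at most $2^{-j}\cdot2rW\leq2^{j_0-j}W$. The last split uses polynomials of degree at most two in $W$ variables. By \eqref{eq:und}, their expected number is at most $8Krn$. By (A) and concavity,
\begin{align*}
\E\log\pi(\theta)&\leq\phi_2(W,8Krn)+\sum_{t\geq0}\phi_{r^C}(2^{-t}W,r^Cn)\\
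&\leq CW\log\frac{rn}W+CW\sum_{t\geq0}2^{-t}\Big(t+\log\frac{rn}W\Big)\leq CW\log\frac{rn}W,
\end{align*}
where we used $rn/W\geq r\geq2$.
\end{proof}

\subsection{Networks with at most two hidden layers}

For the upper bounds we use the elementary implication
\begin{equation}\label{eq:solve}
n\geq W,\quad q\geq2,\quad2^n\leq(qn/W)^{CW}\quad\Longrightarrow\quad n\leq C'W\log q,
\end{equation}
where $C'$ depends only on $C$.

For the lower bounds, say that $\cH$ \emph{robustly shatters} $D$ points if there are a nonempty open set $\Omega\subset\R^p$, a map $\theta\mapsto h_\theta$ from $\Omega$ to $\cH$, and a finite $F\subset\Z^p$, such that
\[
\dvc\big(\{h_\theta:\theta\in a+\lambda F\}\big)\geq D\qquad\text{whenever }a+\lambda F\subset\Omega,\ a\in\R^p,\ \lambda>0.
\]
This implies $\kappa(\cH)\geq D$. Indeed, color $\theta$ by a model containing $h_\theta$. The set $\Omega$ contains a scaled translate of every grid $[N]^p$, so (B) provides a monochromatic $a+\lambda F$.

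\begin{lemma}\label{lem:robust}
For $d\geq2$ and $k\geq1$, the restriction of $\cU(d,k)$ to $[-1,1]^d$ robustly shatters at least $c\,dk\log(1+\min\{d,k\})$ points.
\end{lemma}

\begin{proof}
If $d<16$, it suffices to obtain $k$ points in the plane. Take $\Omega=(0,1)^k$ and $F=\{0,1\}^k$. Let $h_\theta(x_1,x_2)=1$ if and only if $x_2-2ix_1+i^2<\theta_i$ for some $i\in[k]$. Suppose that $a+\lambda F\subset\Omega$. At the point $(j,j^2+a_j+\lambda/2)$, the left side of the inequality equals $(i-j)^2+a_j+\lambda/2$. Hence $h_{a+\lambda f}$ gives this point the label $f_j$. These $k$ points lie in $[0,k^2+1]^2$, which a fixed rescaling takes into $[-1,1]^2$.

Now let $d\geq16$, and put
\[
\ell=\min\{k,\lfloor d/4\rfloor\},\qquad d'=d-\ell-4\geq d/2,\qquad q=\lfloor k/\ell\rfloor\geq k/(2\ell).
\]
By (C), $\cU(d',\ell)$ shatters a set $Z$ of size at least $c\,d'\ell\log(\ell+1)$. For each subset of $Z$, choose $\ell$ coefficient vectors that cut it out. After a small perturbation and a rescaling, they belong to $\Z^{d'+1}$. Let $F_0$ be the set of these $\ell$-tuples, and let $F=F_0^q$.

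Write the points of $\R^d$ as $(\xi,z,\zeta)\in\R^{d'+1}\times\R^\ell\times\R^3$. For arbitrary $\theta=(\theta_{\mu i})_{\mu\in[q],i\in[\ell]}$, with $\theta_{\mu i}\in\R^{d'+1}$, let $h_\theta$ be the union of the $q\ell\leq k$ halfspaces
\[
\ip{\theta_{\mu i}}{\xi}+z_i+\zeta_0+\mu\zeta_1+\mu^2\zeta_2>0.
\]
Given $a$ and $\lambda$, associate with $(\nu,x)\in[q]\times Z$ the point with
\[
\xi=\bar x,\qquad z_i=-\ip{a_{\nu i}}{\bar x},\qquad\zeta=\Lambda\,(-\nu^2,2\nu,-1).
\]
For $\theta=a+\lambda f$, the form indexed by $(\mu,i)$ takes at this point the value
\[
\lambda\ip{f_{\mu i}}{\bar x}+\ip{a_{\mu i}-a_{\nu i}}{\bar x}-\Lambda(\mu-\nu)^2.
\]
For large $\Lambda$, this is negative for all $f\in F$ whenever $\mu\neq\nu$. For $\mu=\nu$ it has the sign of $\ip{f_{\nu i}}{\bar x}$. So the $q|Z|\geq c\,dk\log(\ell+1)$ points are shattered. The forms are homogeneous, so the points can be scaled into $[-1,1]^d$.
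\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The lower bound follows from Lemma \ref{lem:robust}, since $\cU(d,k)\subset\cH$.

For the upper bound, set $W=rk$ if $\cH\subset\cB(d,k)$, so that $W\asymp dk$ in both cases. Fix a model of the Arrangement Learning Space and $n\geq W$ points. The number of matrices $(\sgn\ip{a_i}{\bar x_s})_{s,i}$ is at most $(rn/W)^{CW}$ by Theorem \ref{thm:count}, and at most $((k+1)n/W)^{CW}$ by (A).

If $\cH\subset\cB(d,k)$, the matrix determines the labels, because $g$ is fixed. If $\cH=\cN(d;k)$ and the matrix is fixed, the $n$ outputs are polynomials of degree at most two in the parameters. They give at most $(16en/W)^W$ labelings. In both cases, apply \eqref{eq:solve} with $q=1+\min\{d,k\}$.
\end{proof}

The argument for the upper bound is also valid for $d=1$.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Fix an equivalence class of parameters and $n\geq W$ points. By Theorem \ref{thm:count}, the signs of the first layer split the class into at most $(rn/W)^{CW}$ parts. On each part, the set $\sigma_s$ of units active at $x_s$ is fixed.

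Apply Theorem \ref{thm:count} to each part, with the maps $w_{si}=w_i^{\sigma_s}$ of \eqref{eq:second}. They have degree at most two, and they depend only on the parameters of unit $i$ and of the first layer. Thus
\[
\sum_i|V_i|=k_2(k_1+1+rk_1)\leq2rW.
\]
So the signs of the second layer split each part into at most $(rn/W)^{CW}$ further parts. On each of these the outputs are polynomials of degree at most three, and give at most $(24en/W)^W$ labelings. The upper bound follows from \eqref{eq:solve}.

For the lower bound, let $q=\lfloor k_1/d\rfloor$, and restrict the inputs to $(x,\nu)\in[-1,1]^{d-1}\times[q]$. For each $\mu\in[q]$, place in the first layer the $d$ units
\[
\rho\big(1+2(\nu-\mu)\big),\qquad\rho\big(x_t+1+2(\nu-\mu)\big),\quad t\in[d-1].
\]
They vanish on the slices $\nu<\mu$ and are affine in $x$ on the others. On the slice $\nu=\mu$ they span the affine functions of $x$. By induction on $\mu$, the input of a unit in the second layer can therefore be any affine function of $x$, chosen separately on each slice. Summing these units, we obtain
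\begin{equation}\label{eq:slices}
\text{all classifiers whose restriction to each slice lies in }\cU(d-1,k_2).
\end{equation}
Take the $q$-fold products of the sets $\Omega$ and $F$ of Lemma \ref{lem:robust}. A scaled translate of $F^q$ is a product of scaled translates of $F$, so the numbers of shattered points add over the slices. Hence
\[
\kappa(\cH)\geq c\,q(d-1)k_2\log d\geq c\,k_1k_2\log d,
\]
and $W\asymp k_1k_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:err}]
Condition on $\hat\cM$, as in \cite[Theorem 2]{MSB}. On a fixed model of VC dimension $D$, the uniform deviation is at most $C\sqrt{(D+\log(2/\delta))/M}$ with probability at least $1-\delta$ \cite[Theorem 6.8]{SSBD}. The models are semialgebraic families, so the suprema are measurable. We have shown that $D\leq CW\log(d+1)$. The excess error of an empirical risk minimizer is at most twice the uniform deviation.
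\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:size}]
Let $D=\dvc(\cH)$. Sauer's lemma on a shattered set of size $D$ gives
\[
2^D\leq\mathfrak m(\LH)\sum_{i\leq D/10}\binom Di\leq\mathfrak m(\LH)\,2^{D/2}.
\]
The second claim follows from the counting argument of Goodman and Pollack \cite{GP}. The type of $(a_j)$ is determined by the signs of the minors of the $k\times r$ matrix with rows $a_j$ \cite[Chapter 3]{OM}. There are at most $\binom{k+r}{r}\leq(k+1)^r$ minors, each of degree at most $k$, in $rk$ variables. Now apply (A).
\end{proof}

\subsection{Networks with three or more hidden layers}

Call a real function on a finite set $A\subset\R$ \emph{$p$-affine} if $A$ splits into at most $p$ blocks of consecutive points, on each of which the function is affine. The next lemma is a form of a known interpolation construction \cite{SYZ}.

\begin{lemma}\label{lem:interp}
A $p$-affine function is computed on $A$ by a ReLU network with one hidden layer of width $2p$ and a linear output. A $p^2$-affine function is computed by one with two hidden layers, of widths $2p$ and $4p$.
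\end{lemma}

\begin{proof}
For each block take two distinct numbers $t,t'$ below it and above all earlier blocks. The functions $\rho(x-t)$ and $\rho(x-t')$ vanish on earlier blocks, are affine on later ones, and span the affine functions on this block. By induction over the blocks, these $2p$ units span all functions that are affine on each block.

For the second claim, group the blocks into at most $p$ runs of at most $p$ consecutive blocks. By the first claim, on each run the function has the form
\[
\sum_{l=1}^{2p}\gamma_l\,\rho(x-t_l)=\sum_{l=1}^{2p}\rho\big(\gamma_l^+(x-t_l)\big)-\sum_{l=1}^{2p}\rho\big(\gamma_l^-(x-t_l)\big),
\]
where $\gamma^\pm=\rho(\pm\gamma)$, and $\gamma_l,t_l$ depend on the run. Each of the $4p$ arguments on the right is affine on every run. So all of them are linear combinations of the same $2p$ units.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
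Restricting the inputs to a coordinate axis, we may take $d=1$. Put
\[
p=\lfloor k/4\rfloor\geq5,\qquad\ell=\lfloor m/3\rfloor,\qquad n=\ell(p^2-2).
\]
Let $\beta\geq1$ be the largest integer with $(\beta+1)2^\beta+1\leq p$, so that $\beta\asymp\log k$. Let $I=[n]\times[\ell]$ and $F=\{0,\dots,2^\beta-1\}^I$. An element of $F$ is a table of $n\ell\beta$ bits.

Consider a cover of $\cH$ by $q$ models. Let $N$ be given by (B) for $F$ and $2^{q|F|}$ colors, and set $Q=(\beta+1)2^\beta N$. For $y\in[N]^I$, $(i,t)\in I$ and $b\in[\beta]$, define the input
\[
x(i,t,b;y)=iQ^\ell+(\beta+1)\sum_{s=1}^{\ell}y_{is}Q^{s-1}+bQ^{t-1}.
\]
It lies in $[iQ^\ell,(i+1)Q^\ell)$, because $(\beta+1)N+\beta<Q$.

\emph{A family of networks.} We claim that for each $a\in\Z^I$ and $\lambda\in[N]$ there is $h_{a,\lambda}\in\cH$ such that
\begin{equation}\label{eq:bit}
h_{a,\lambda}\big(x(i,t,b;a+\lambda v)\big)=\text{the $b$-th bit of }v_{it}
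\end{equation}
for all $i,t,b$ and all $v\in F$ with $a+\lambda v\in[N]^I$. Only finitely many inputs are involved, and we process them in two phases.

The first phase subtracts $iQ^\ell+(\beta+1)\sum_sa_{is}Q^{s-1}$ from the inputs with index $i$. This leaves the number in $[0,Q^\ell)$ whose digits in base $Q$ are
\[
z_s=(\beta+1)\lambda v_{is}+b\,\mathbf 1\{s=t\}<Q,\qquad s\in[\ell].
\]
We perform it with $\ell$ maps, each treating the next $p^2-2$ values of $i$ in increasing order. Each map is a translation on the interval of every such $i$. It is the identity on the numbers already treated, which lie below these intervals, and on those not yet treated, which lie above. So it is $p^2$-affine.

The second phase has one map for each $s=\ell,\dots,1$. Its argument is either the flag $Q^\ell$, which it fixes, or a number below $Q^s$ whose digit in position $s$ is
\[
z_s=(\beta+1)\lambda v'+b',\qquad0\leq v'<2^\beta,\quad0\leq b'\leq\beta.
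\]
This digit determines $v'$ and $b'$. If $b'\geq1$ and the $b'$-th bit of $v'$ is one, the map returns the flag. Otherwise it subtracts $z_sQ^{s-1}$. There is one block for each possible digit and one for the flag, so the map is $p$-affine. The final value is $Q^\ell$ if the $b$-th bit of $v_{it}$ is one, and zero otherwise.

By Lemma \ref{lem:interp}, merging consecutive affine maps, the two phases need $3\ell\leq m$ hidden layers of width at most $4p\leq k$. Any remaining layers copy the nonnegative result. This proves \eqref{eq:bit}.

\emph{Finding a large model.} Let $\chi(a,\lambda)\in[q]$ be the index of a model containing $h_{a,\lambda}$. For $y\in[N]^I$ and $v\in F$, put
\[
\Xi_v(y)=\{\chi(y-\lambda v,\lambda):\lambda\in[N]\}\subset[q].
\]
Color $y$ by $(\Xi_v(y))_{v\in F}$, which takes at most $2^{q|F|}$ values. By the choice of $N$, there is a monochromatic $a+\lambda F\subset[N]^I$. Since $F$ contains $0$ and a nonzero point, $a\in[N]^I$ and $\lambda\in[N]$. For every $v\in F$,
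\[
\chi(a,\lambda)\in\Xi_v(a+\lambda v)=\Xi_v(a).
\]
So for every $v$ there is $\lambda_v\in[N]$ such that $h_{a-\lambda_vv,\lambda_v}$ belongs to the single model with index $\chi(a,\lambda)$. By \eqref{eq:bit}, this hypothesis labels $x(i,t,b;a)$ with the $b$-th bit of $v_{it}$. These inputs do not depend on $v$. The model therefore shatters
\[
n\ell\beta=\ell^2(p^2-2)\beta\geq c\,m^2k^2\log k
\]
points.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:table}]
We have $W\asymp dk$ if $m=1$, and $W\asymp mk^2$ otherwise. Since $W\leq Ck^3$, (D) gives $\dvc(\cH)\leq CWm\log k$. The matching lower bound follows from (C) if $m=1$, from (C) and \eqref{eq:slices} if $m=2$, and from Theorem \ref{thm:deep} if $m\geq3$. The values of $\kappa(\cH)$ follow from Theorems \ref{thm:one}, \ref{thm:two} and \ref{thm:deep}, together with $\kappa(\cH)\leq\dvc(\cH)$.
\end{proof}

\end{document}
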